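\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}
\usepackage[round]{natbib}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathrm E}
\newcommand{\PP}{\mathrm P}
\newcommand{\scrX}{\mathscr X}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ep}{\epsilon}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Existence and non-existence of signed histogram limits\\
with prescribed $k$-cell marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Whether a coherent system of random probability histograms on $[0,1]$ has a
limit can be checked one set at a time. For signed histograms, the general
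existence theorems of Kleijn and Passeggeri require a bound on total
variation, which involves arbitrarily many cells jointly. We show that this
cannot be avoided: there is a coherent system on the Borel partitions of
$[0,1]$ that has no limit, although for every $k$ its laws on all partitions
with at most $k$ cells are those of a random signed measure. The norms of these
measures can have any prescribed sublinear moment, whereas a first moment, or
absence of atoms, makes two cells sufficient for existence. We also find the
sharp finite form of the obstruction. If two random histograms with $N$ cells
have equally distributed coarsenings to $k\geq3$ cells, the largest possible
ratio of their expected truncated norms is of order
$1+\log N/(k^2\log\log N)$. So the number of cells needed to control total
variation is of order $\sqrt{\log N/\log\log N}$. By contrast, when a limit
exists, three cells decide whether it is almost surely non-atomic, purely
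atomic, or dominated by a given measure.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A stochastic process is specified by infinitely many finite-dimensional
distributions, but the most useful theorems about its realizations ask only
about those of low dimension. Kolmogorov's continuity criterion involves two
times. For random probability measures the situation is better still, since
there is a low-dimensional condition that is both necessary and sufficient.
Suppose that for every finite Borel partition $\al$ of a Polish space we
prescribe the law of a \emph{random histogram},
\[
  \Psi_\al=\bigl(\Psi(A):A\in\al\bigr),
\]
in a way that is \emph{coherent} under merging of cells. If the histograms are
probability vectors, they come from a random measure exactly when
$A\mapsto\EE\Psi(A)$ is countably additive. This is the \emph{mean-measure
condition} of \citet{Orbanz11}. The existence theorem for positive random
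measures, which goes back to \citet{Harris68}, has the same one-set character.

\citet{Kleijn25} develops a general theory of histogram limits and their
phases, and extends it to signed measures. His existence theorem for the signed
case (theorem~8.1 there) has a hypothesis of a different kind, called
(P1-signed): the norms,
\[
  \|\Psi_\al\|=\sum_{A\in\al}|\Psi(A)|,
\]
must be bounded in probability. The necessary and sufficient criterion of
\citet[theorem~2.7]{Passeggeri24} contains the corresponding almost-sure bound.
Both concern the joint law of all cells of an arbitrarily fine partition. In
special families less is needed. Gaussian systems \citep{Horowitz86} and
completely random systems \citep{Kingman67,Passeggeri24} are determined by
their one-set marginals, and Kleijn verifies his conditions through moments of
one or two cells. This leads to the question how far the general theorem can be
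improved: \emph{is there a signed counterpart of the mean-measure condition,
which decides existence from the histograms with a bounded number of cells?}

There are reasons to expect one. Cells are arbitrary Borel sets, so two-cell
histograms already carry information on all scales and locations at once. Among
non-atomic positive random measures, one-set marginals determine the entire law
\citep{Kallenberg73,Kallenberg17}. In section~\ref{sec:few} we obtain a signed
version of this fact, and show that three cells determine the properties of
domination and atomicity by which phases are distinguished. Examples in which
marginals fail to determine a law are known, for instance for partial sums of
exchangeable sequences \citep{Lin16}, but those concern uniqueness. We know of
no earlier example for existence.

In this paper we show that the answer is negative, and we measure by how much.
Theorem~\ref{thm:nolimit} gives a single coherent system on $[0,1]$ without
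limit which, for every $k$, agrees with some random signed measure on
\emph{all} Borel partitions with at most $k$ cells. It therefore satisfies
every necessary condition for existence that involves a bounded number of
cells, whatever the bound. The same theorem gives a random signed measure that
satisfies no sufficient condition of this kind. The measures involved can be
chosen with $\EE h(\|\Phi\|)<\infty$ for any prescribed increasing concave
$h(x)=o(x)$, and this is false for $h(x)=x$.

In section~\ref{sec:sharp} we ask the same question of one histogram with $N$
cells. Let $X$ and $Y$ range over the pairs of random vectors in $\RR^N$ whose
coarsenings to at most $k$ cells are equal in law. For $k\geq3$ and $N\geq16$,
theorem~\ref{thm:sharp} says that, up to absolute constants,
\[
  \sup_{X,Y}\,\frac{\EE(1\wedge\|Y\|)}{\EE(1\wedge\|X\|)}
  \;\asymp\;1+\frac{\log N}{k^2\log\log N}.
\]
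Coarsenings with of order $\sqrt{\log N/\log\log N}$ cells thus decide whether
norms are bounded in probability. With any smaller order, they cannot tell norms
that tend to zero from norms that tend to infinity. Finally,
theorem~\ref{thm:growth} shows that a system which agrees with a random signed
measure on three cells has norms at most $|\al|^{o(1)}$ in probability, and
that no specific rate can replace the $o(1)$.

The mechanism is that a coarsening with $k$ cells can be made to see only $k$
of the scales on which the masses of the cells live. This links the problem to
the approximate inclusion--exclusion theorem of \citet{Linial90}: intersections
of at most $k\leq\sqrt m$ out of $m$ events determine the probability of the
union up to a factor of order $m/k^2$, and no better. We borrow several other
ideas as well. Lemma~\ref{lem:bits} is a version of the lower bound of Linial
and Nisan, proved with the interpolation at squares used by \citet{Spalek08}.
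Lemma~\ref{lem:band} is a quantitative variation on the classical
characteristic functions that coincide on an interval
\citep[section~XV.2]{Feller71}. The upper bound uses subsampling at geometric
rates with random signs, as in the sketches of \citet{Indyk05} and
\citet{Verbin12}, and a two-stage polynomial suggested by the variable-time
search of \citet{Ambainis10}. We prove all of these ingredients in the form in
which they are needed.

\section{Signed histogram systems and their coarsenings}
\label{sec:systems}

We first fix notation and recall the existence theorem, in a form that isolates
the condition under study. Throughout, $\scrX$ is a compact metric space,
partitions are finite and Borel, and $|\al|$ is the number of cells of $\al$.
The symbol $\|\cdot\|$ denotes the $\ell^1$-norm of a vector and the
total-variational norm of a measure. The letter $C$ denotes an absolute
constant that may change from line to line.

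\subsection{Coherent systems and limits}

By Kolmogorov's theorem, a coherent system of laws for signed histograms on all
partitions of $\scrX$ can be realized as a real process $\Psi(A)$, indexed by
the Borel sets, with $\Psi(A\cup B)=\Psi(A)+\Psi(B)$ almost surely for each
disjoint pair $A,B$. We call such a process a \emph{coherent system}. A
\emph{random signed measure} is a coherent system all of whose realizations lie
in the space $M(\scrX)$ of finite signed Borel measures. We say that $\Psi$
\emph{has a limit} if some random signed measure has the same histogram laws.

In the terminology of \citet{Kleijn25}, this is a Radon limit for the
\emph{tight} topology, that of duality with continuous functions. Indeed, in
that topology $M(\scrX)$ is a countable union of compact metrizable balls, and
its Borel sets are generated by the evaluations. A Radon limit for the finer
\emph{weak} topology (duality with bounded Borel functions) or for the
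total-variational topology is in particular a limit in our sense.

The next proposition is a variant of the theorems of Kleijn and Passeggeri
cited above.

\begin{proposition}
\label{prop:exist}
A coherent system $\Psi$ has a limit, if and only if,
\begin{gather}
  \Psi(A_n)\to0\text{ in probability whenever }A_n\downarrow\varnothing,
    \tag{C}\label{eq:C}\\
  \lim_{M\to\infty}\,\sup_\al\,\PP\bigl(\|\Psi_\al\|>M\bigr)=0.
    \tag{P1-signed}\label{eq:P1}
\end{gather}
\end{proposition}
\begin{proof}
Necessity is clear. For sufficiency, take a Borel injection
$\iota:\scrX\to\{0,1\}^{\mathbb N}$. It maps Borel sets to Borel sets, by the
Lusin--Souslin theorem. Outside one null set, $B\mapsto\Psi(\iota^{-1}B)$ is
additive on the countable algebra of clopen sets. Its variation is the
increasing limit of the norms along the cylinder partitions, which is almost
surely finite by \eqref{eq:P1}. By compactness it extends to a random signed
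measure $\tilde\Phi$ on $\{0,1\}^{\mathbb N}$. By \eqref{eq:C}, the sets $B$
with $\tilde\Phi(B)=\Psi(\iota^{-1}B)$ almost surely form a monotone class, so
they include all Borel sets. Then $A\mapsto\tilde\Phi(\iota A)$ is a limit.
\end{proof}

\begin{remark}
In particular, Gaussian white noise on $[0,1]$ has no limit, because Brownian
paths have infinite variation. The existence statement for diagonal covariance
measures in \citet[subsection~8.4]{Kleijn25} therefore needs an additional
hypothesis. That statement plays no role below.
\end{remark}

\subsection{Equivalence on $k$ cells}

\begin{definition}
Two coherent systems are \emph{$k$-equivalent}, written $\Phi\sim_k\Psi$, if
$\Phi_\al$ and $\Psi_\al$ have the same law whenever $|\al|\leq k$. Two random
vectors in $\RR^N$ are $k$-equivalent if they are so as random signed measures
on $\{1,\ldots,N\}$.
\end{definition}

If $\Phi\sim_k\Psi$, then $\Phi_\al\sim_k\Psi_\al$ for every partition $\al$.
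For vectors, $X\sim_kY$ is equivalent to,
\begin{equation}
  \label{eq:fourier}
  \EE e^{i\langle t,X\rangle}=\EE e^{i\langle t,Y\rangle}
  \quad\text{for all $t\in\RR^N$ with at most $k$ distinct coordinates.}
\end{equation}
The relation is preserved when both vectors are multiplied by a constant or
padded with zeros. Condition \eqref{eq:C} is invariant under $2$-equivalence,
so our question concerns only \eqref{eq:P1}.

\section{Existence and phases from two or three cells}
\label{sec:few}

Before turning to counterexamples we establish what few cells do determine.
Both proofs in this section replace a test function by a randomly rounded
version with few values, in the spirit of the thinning arguments for positive
random measures \citep[chapter~3]{Kallenberg17}.

For a simple Borel function $f$, let $\Psi(f)$ denote its elementary integral.
Given $f$, choose partitions $\be_n$ such that $f$ has a constant value $f_A$
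on each cell $A$ and the largest diameter of a cell tends to zero. Put
$q_n(\Psi)=\sum_{A\in\be_n}\Psi(A)^2$. If $\mu\in M(\scrX)$ is non-atomic,
compactness of $\scrX$ gives,
\begin{equation}
  \label{eq:qv}
  q_n(\mu)\leq\|\mu\|\max_{A\in\be_n}|\mu|(A)\to0.
\end{equation}
Let $\xi_n$ be a random function that is constant on the cells of $\be_n$,
takes its values in a fixed set of $k$ numbers, and is independent of the
systems $\Phi\sim_k\Psi$. Conditioning on $\xi_n$ shows that $\Phi(\xi_n)$ and
$\Psi(\xi_n)$ have the same law.

\begin{proposition}
\label{prop:two}
Let $\Phi$ be a random signed measure and $\Psi$ a coherent system with
$\Psi\sim_2\Phi$.
\begin{itemize}
\item[(i.)] If $\Phi$ is positive or $\EE\|\Phi\|<\infty$, then $\Psi$ has a
  limit.
\item[(ii.)] If $\Phi$ is almost surely non-atomic, then $\Psi_\al$ and
  $\Phi_\al$ have the same law for all $\al$.
\end{itemize}
\end{proposition}
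\begin{proof}
The system $\Psi$ satisfies \eqref{eq:C}. If $\Phi$ is positive, then
$\|\Psi_\al\|=\Psi(\scrX)$ almost surely. If $\|\Phi\|$ is integrable, then
$\EE\|\Psi_\al\|=\EE\|\Phi_\al\|\leq\EE\|\Phi\|$. In both cases
proposition~\ref{prop:exist} applies.

For (ii.), fix $f$ and first let $\xi_n$ have independent uniform signs on the
cells of $\be_n$. By \eqref{eq:qv}, $\Phi(\xi_n)\to0$ in probability, so also
$\Psi(\xi_n)\to0$. Given $\Psi_{\be_n}$, the Paley--Zygmund inequality says that
$\Psi(\xi_n)^2\geq\frac12q_n(\Psi)$ with probability at least $1/12$. Hence
$q_n(\Psi)\to0$ in probability.

Now take $t>\|f\|_\infty$ and let $\xi_n$ have independent values in $\{-t,t\}$
with means $f_A$. For $\Xi=\Phi$ and for $\Xi=\Psi$, the variable $\Xi(\xi_n)$
has conditional mean $\Xi(f)$ and conditional variance at most $t^2q_n(\Xi)$,
so it converges in probability to $\Xi(f)$. Therefore $\Phi(f)$ and $\Psi(f)$
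have the same law, and the Cram\'er--Wold theorem completes the proof.
\end{proof}

Write $\mu^c$ for the non-atomic part of $\mu$, which is a measurable function
of $\mu$ \citep[lemma~2.13]{Passeggeri24}.

\begin{proposition}
\label{prop:phase}
Let $\Phi\sim_3\Psi$ be random signed measures. Then $\Phi^c$ and $\Psi^c$ have
the same law. Each of the following properties holds almost surely for $\Phi$,
if and only if it does for $\Psi$: being non-atomic, being purely atomic, and
being dominated by a given finite positive measure $Q$.
\end{proposition}
\begin{proof}
Fix $f$ and $t>\|f\|_\infty$. Independently on the cells $A\in\be_n$, let
$\xi_{n,t}$ equal $t\,\mathrm{sgn}(f_A)$ with probability $|f_A|/t$ and zero
otherwise. For a fixed measure $\mu=\mu^c+\sum_iw_i\delta_{x_i}$,
\[
  \EE\bigl(1\wedge|\mu(\xi_{n,t})-\mu^c(f)|\bigr)
  \leq t\,q_n(\mu^c)^{1/2}+\|f\|_\infty\sum_i\bigl(t^{-1}\wedge|w_i|\bigr).
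\]
The right-hand side vanishes when first $n\to\infty$ and then $t\to\infty$. By
bounded convergence, in this order of limits $\Phi(\xi_{n,t})\to\Phi^c(f)$ and
$\Psi(\xi_{n,t})\to\Psi^c(f)$ in probability. Since $\xi_{n,t}$ takes three
values, $\Phi^c(f)$ and $\Psi^c(f)$ have the same law. This proves the first
assertion and the one on pure atomicity. The assertion on non-atomicity follows
from proposition~\ref{prop:two}.

Let $D$ be the countable set of atoms of $Q$. A measure is dominated by $Q$
exactly when its restriction to $\scrX\setminus D$ is. The restrictions of
$\Phi$ and $\Psi$ to $\scrX\setminus D$ are $2$-equivalent. If $\Phi\ll Q$
almost surely, the first is non-atomic, so they have the same law by
proposition~\ref{prop:two}, and $\Psi\ll Q$ almost surely.
\end{proof}

A random measure that imitates a system without limit must therefore be signed,
have atoms, and have a norm that is not integrable.

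\section{Random histograms with identical coarsenings}
\label{sec:construction}

In this section we construct $k$-equivalent vectors, one of which usually has a
small norm while the other does not. The coordinates are divided into blocks,
each in a small state or a large state. We arrange that a coarsening with $k$
cells, at any given Fourier frequency, depends on the states of at most $k$
blocks. We then choose the states so that no $k$ of them are informative.

\subsection{Two laws that differ in one frequency band}

\begin{lemma}
\label{lem:band}
There is an absolute constant $c_0\in(0,1)$ such that for every $T\geq2$ there
are real random variables $W_0,W_1$ with,
\[
  \EE|W_0|\leq C/T,\qquad\EE|W_1|\geq2c_0,\qquad\EE W_1^2\leq C,
\]
and $\EE e^{itW_0}=\EE e^{itW_1}$ unless $1/T<|t|<T$.
\end{lemma}
\begin{proof}
Let $Z$ have density proportional to $(\sin(x/6)/x)^6$. It is symmetric, it has
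a fourth moment, and its characteristic function $\chi$ vanishes outside
$(-1,1)$. Fix a real, even Schwartz function $K$ whose Fourier transform
$\hat K$ equals one on $[-1,1]$, and put $K_T(x)=K(x/T)/T$. Let $\sigma$ be the
signed measure with density,
\[
  x\mapsto\EE K_T(x-Z/T)-\EE K_T(x-Z),
\]
so that $\hat\sigma(t)=\hat K(Tt)(\chi(t/T)-\chi(t))$ and $\sigma(\RR)=0$. Since
$\EE Z=0$, Taylor's formula gives, for $0<a\leq1$,
\[
  \EE K_T(x-aZ)-K_T(x)
  =a^2\,\EE\Bigl[Z^2\int_0^1(1-u)K_T''(x-uaZ)\dd u\Bigr].
\]
For $p=0,1,2$ we have $\int|x|^p|K_T''(x-y)|\dd x\leq CT^{p-2}(1+|y|^p)$, and
hence,
\begin{equation}
  \label{eq:sigma}
  \int|x|^p\dd|\sigma|(x)\leq CT^{p-2}.
\end{equation}
Let $\eta=\sigma_+(\RR)=\sigma_-(\RR)\leq C$, and give $W_0$ and $W_1$ the laws,
\[
  \frac{\mathrm{Law}(Z/T)+\sigma_-}{1+\eta}
  \quad\text{and}\quad
  \frac{\mathrm{Law}(Z)+\sigma_+}{1+\eta},
\]
respectively. The two upper bounds follow from \eqref{eq:sigma}, and
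$\EE|W_1|\geq\EE|Z|/(1+\eta)$. The characteristic functions differ by
$(1-\hat K(Tt))(\chi(t/T)-\chi(t))/(1+\eta)$. The first factor vanishes for
$|t|\leq1/T$ and the second for $|t|\geq T$.
\end{proof}

\subsection{Choice of the states}

For $w\in\{0,1\}^m$, let $|w|$ denote the number of ones.

\begin{lemma}
\label{lem:bits}
Let $k,L\geq2$ be integers and $m=Lk^2$. There are random elements
$\omega,\omega'$ of $\{0,1\}^m$ with the same marginals on every set of at most
$k$ coordinates, such that,
\[
  \PP(\omega\neq0)\leq4/L,\qquad\EE|\omega|\leq2k,\qquad\PP(\omega'\neq0)=1.
\]
\end{lemma}
\begin{proof}
For polynomials $p$ of degree at most $k$, Lagrange interpolation gives,
\[
  p(1)=\sum_{r=0}^ka_r\,p(Lr^2),\qquad
  a_r=\prod_{0\leq j\leq k,\;j\neq r}\frac{1-Lj^2}{L(r^2-j^2)}.
\]
Here $a_0>0$, while for $r\geq1$,
\[
  |a_r|\leq\frac1{Lr^2}\prod_{1\leq j\leq k,\;j\neq r}\frac{j^2}{|r^2-j^2|}
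  =\frac1{Lr^2}\,\frac{2(k!)^2}{(k-r)!\,(k+r)!}\leq\frac2{Lr^2}.
\]
Put $\lambda=\sum_ra_r\delta_{Lr^2}$. The positive measures $\lambda_+$ and
$\delta_1+\lambda_-$ on $\{0,\ldots,m\}$ have the same moments up to order $k$.
Their common mass is at least one, and the second does not charge zero.
Normalize them to obtain the laws of $|\omega|$ and $|\omega'|$, and place the
ones uniformly at random. The three displayed assertions follow. Given that
there are $n$ ones, $j$ specified coordinates all equal one with probability
$\binom nj/\binom mj$, a polynomial of degree $j$ in $n$. For $j\leq k$ its
expectation is the same for $\omega$ and $\omega'$. By inclusion--exclusion,
these expectations determine the marginals on $k$ coordinates.
\end{proof}

\subsection{The basic pair of histograms}

\begin{proposition}
\label{prop:pair}
Let $k,L,T\geq2$ be integers and $m=Lk^2$. There are integrable random vectors
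$X\sim_kY$, of dimension at most $2T^{2m}$, such that,
\begin{itemize}
\item[(i.)] $\|X\|=U+V$ with $U,V\geq0$, $\EE U\leq Cm/T$, $\EE V\leq Ck$ and
  $\PP(V\neq0)\leq4/L$;
\item[(ii.)] $\PP(\|Y\|<c_0)\leq C/T^2$.
\end{itemize}
\end{proposition}
\begin{proof}
Take $m$ blocks of coordinates, the $j$-th of size $T^{2j}$. For
$w\in\{0,1\}^m$, let $X^w$ have independent coordinates, those in block $j$
distributed as $T^{-2j}W_{w_j}$. Let $X$ and $Y$ have the mixtures of these laws
over $w=\omega$ and $w=\omega'$, respectively.

The characteristic function of $X^w$ at $t$ is a product over blocks. By
lemma~\ref{lem:band}, the $j$-th factor does not depend on $w_j$ unless some
coordinate of $t$ has its absolute value in $(T^{2j-1},T^{2j+1})$. These
intervals are disjoint. So if $t$ has at most $k$ distinct coordinates, the
product depends on $w$ only through a set of at most $k$ coordinates,
determined by $t$. Lemma~\ref{lem:bits} now gives \eqref{eq:fourier}.

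Let $U$ and $V$ be the contributions to $\|X\|$ of the blocks with $\omega_j=0$
and with $\omega_j=1$. Then $\EE U\leq m\EE|W_0|$ and
$\EE V=\EE|\omega|\,\EE|W_1|$, and $V=0$ if $\omega=0$. This proves (i.). Given
$\omega'$, pick $j$ with $\omega'_j=1$. The contribution of block $j$ to $\|Y\|$
is an average of $T^{2j}\geq T^2$ independent copies of $|W_1|$, so (ii.)
follows from Chebyshev's inequality.
\end{proof}

\section{Coherent histogram systems without limit}
\label{sec:nolimit}

We now place infinitely many of the pairs of proposition~\ref{prop:pair} in
$\scrX=[0,1]$, with increasing values of $k$. Let $\al_n$ be the partition into
the $2^n$ dyadic intervals $[i2^{-n},(i+1)2^{-n})$, with the last one closed.

\subsection{Superposition of histograms}

For $s\geq2$, let $X_s\sim_sY_s$ be random vectors of dimension $N_s$, all
independent, with $\sum_s\|X_s\|<\infty$ almost surely. Let $z_{s,i}$,
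$(s\geq2$, $1\leq i\leq N_s)$, be distinct points of $[0,1]$. They may be
random, provided that they are independent of the vectors. For
$S\subset\{2,3,\ldots\}$, put $Z_s=Y_s$ if $s\in S$ and $Z_s=X_s$ otherwise, and
define,
\begin{equation}
  \label{eq:Xi}
  \Xi^S(A)=\sum_{s\geq2}\Bigl(\sum_{i=1}^{N_s}Z_{s,i}\,1_A(z_{s,i})\Bigr).
\end{equation}
For finite $S$ this is a purely atomic random signed measure (after
modification on a null set).

\begin{lemma}
\label{lem:glue}
For every $S$ and every Borel set $A$, the series over $s$ in \eqref{eq:Xi}
converges almost surely. The process $\Xi^S$ is a coherent system that satisfies
\eqref{eq:C}, and,
\begin{itemize}
\item[(i.)] if $S$ and $S'$ have the same elements below $k$, then
  $\Xi^S\sim_k\Xi^{S'}$;
\item[(ii.)] $\lim_n\|\Xi^S_{\al_n}\|\geq\sum_{s\in S}\|Y_s\|$ almost surely.
\end{itemize}
\end{lemma}
\begin{proof}
By conditioning we may assume that the points are fixed. The terms of the series
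are independent, and their laws do not depend on $S$ because $X_s\sim_2Y_s$. So
the series converges almost surely, as it does for $S=\varnothing$, and
$\Xi^S(A)$ has the law of $\Xi^\varnothing(A)$. This gives \eqref{eq:C}, and
additivity passes to the limit.

If $|\al|\leq k$ and $S,S'$ are as in (i.), then $\Xi^S_\al$ and
$\Xi^{S'}_\al$ are sums of independent vectors whose laws agree term by term.

For (ii.), let $A_n$ be the cell of $\al_n$ that contains $z_{s,i}$. Since
$A_n\setminus\{z_{s,i}\}\downarrow\varnothing$, condition \eqref{eq:C} gives
$\Xi^S(A_n)\to Z_{s,i}$ in probability. Any finitely many of the points
eventually lie in different cells, and $\|\Xi^S_{\al_n}\|$ is almost surely
non-decreasing in $n$. Its limit therefore dominates every finite sum of the
$|Z_{s,i}|$.
\end{proof}

\subsection{Non-existence of a criterion of finite order}

\begin{theorem}
\label{thm:nolimit}
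Let $\scrX=[0,1]$ and let $h:[0,\infty)\to[0,\infty)$ be concave and
non-decreasing, with $h(0)=0$ and $h(x)/x\to0$ as $x\to\infty$.
\begin{itemize}
\item[(i.)] There is a coherent system $\Psi$ without limit such that, for every
  $k$, $\Psi$ is $k$-equivalent to a random signed measure $\Phi_k$.
\item[(ii.)] There is a random signed measure $\Phi$ such that, for every $k$,
  $\Phi$ is $k$-equivalent to a coherent system $\Psi_k$ without limit.
\end{itemize}
The systems $\Psi,\Psi_k$ satisfy \eqref{eq:C}, and their norms along $(\al_n)$
tend to infinity almost surely. The measures $\Phi,\Phi_k$ are purely atomic,
with $\EE h(\|\Phi\|)<\infty$ and $\EE h(\|\Phi_k\|)<\infty$. They can be chosen
either to be concentrated on one fixed countable set, or to have no fixed atoms.
\end{theorem}
\begin{proof}
For $s\geq2$, take $X_s,Y_s,U_s,V_s$ from proposition~\ref{prop:pair} with
$k=s$, with $L=L_s\geq2^s$ to be chosen, and with $T=2^ss^2L_s$. Then,
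\[
  \EE U_s\leq C2^{-s},\qquad\PP(V_s\neq0)\leq C2^{-s},\qquad
  \PP(\|Y_s\|<c_0)\leq C2^{-s}.
\]
By the Borel--Cantelli lemma, almost surely $V_s=0$ and $\|Y_s\|\geq c_0$ for all
large $s$. In particular $\sum_s\|X_s\|<\infty$, so lemma~\ref{lem:glue}
applies. For infinite $S$ it shows that $\|\Xi^S_{\al_n}\|\to\infty$ almost
surely, so that $\Xi^S$ has no limit.

For every $\ep>0$ there is a $C_\ep$ with $h(x)\leq\ep x+C_\ep1_{\{x>0\}}$, and
then $\EE h(V_s)\leq C\ep s+4C_\ep/L_s$. Choosing first $\ep$ and then $L_s$, we
obtain $\EE h(V_s)\leq2^{-s}$. For finite $S$, subadditivity of $h$ and Jensen's
inequality give,
\[
  \EE h(\|\Xi^S\|)\leq h\Bigl(\sum_s\EE U_s+\sum_{s\in S}\EE\|Y_s\|\Bigr)
  +\sum_s\EE h(V_s)<\infty.
\]
For $k\geq2$, using intervals of integers as index sets, put,
\[
  \Psi=\Xi^{[2,\infty)},\qquad\Phi_k=\Xi^{[2,k)},\qquad
  \Phi=\Xi^\varnothing,\qquad\Psi_k=\Xi^{[k,\infty)}.
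\]
The equivalences follow from lemma~\ref{lem:glue}. For the last assertion, take
the $z_{s,i}$ either fixed, or independent and uniformly distributed.
\end{proof}

By proposition~\ref{prop:two}, the theorem fails for $h(x)=x$, already with
$k=2$. To state its consequence for existence theorems, say that a condition on
coherent systems has \emph{finite order} if it is invariant under
$k$-equivalence for some $k$. Examples are the mean-measure condition, condition
\eqref{eq:C}, and any condition on the joint laws of
$(\Psi(A_1),\ldots,\Psi(A_r))$ with $r$ fixed.

\begin{corollary}
\label{cor:nocriterion}
Give $M([0,1])$ the tight, the weak or the total-variational topology. Existence
of a Radon histogram limit is equivalent neither to the conjunction nor to the
disjunction of any family of conditions of finite order, even if their orders
are unbounded.
\end{corollary}
\begin{proof}
Choose $\Phi,\Phi_k$ concentrated on a fixed countable set $D$. Their laws live
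on the separable Banach space $\ell^1(D)$, so they are Radon for all three
topologies, whereas $\Psi,\Psi_k$ have a limit for none. A necessary condition
of order $k$ holds for $\Phi_k$ and hence for $\Psi$. A sufficient condition of
order $k$ fails for $\Psi_k$ and hence for $\Phi$.
\end{proof}

So neither \eqref{eq:P1}, nor its counterpart (P-weak-signed) in
\citet[subsection~8.3]{Kleijn25}, can be reduced to a bounded number of cells.

\section{The number of cells that controls total variation}
\label{sec:sharp}

Since no fixed number of cells suffices, we ask how the number must grow with
the size of the histogram. Let $R(N,k)$ be the smallest constant such that,
\[
  \EE(1\wedge\|Y\|)\leq R(N,k)\,\EE(1\wedge\|X\|)
  \quad\text{whenever $X\sim_kY$ in $\RR^N$.}
\]
This is the relevant comparison, because \eqref{eq:P1} is equivalent to
$\sup_\al\EE(1\wedge\|\Psi_\al\|/M)\to0$ as $M\to\infty$. We show that the
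construction of section~\ref{sec:construction} is optimal up to constants.

\subsection{Detection of total variation by random coarsenings}

Fix $N$ and integers $m,b\geq1$ with $2^{mb}\geq N$. Divide the \emph{levels}
$1,\ldots,mb$ into $m$ groups $I_l=\{(l-1)b+1,\ldots,lb\}$. Give each coordinate
$1\leq i\leq N$ a uniform sign $\ep_i$ and a label $J_i$ with
$\PP(J_i=j)=2^{-j}$, $(j\geq1)$. All signs and labels are independent, of each
other and of any random vectors under consideration. For $x\in\RR^N$ and a set
$I$ of levels, put $S_I=\sum_{i:J_i\in I}\ep_ix_i$. Define the indicators,
\[
  e_j=1\bigl\{|S_{\{j\}}|\geq2^{-j}\bigr\},\qquad
  g_l=1\bigl\{|S_{I_l}|\geq2^{-lb}\bigr\},
\]
and the counts,
\[
  G(x)=\sum_{l=1}^mg_l,\qquad
  H(x)=\sum_{l=1}^mg_l\Bigl(1-\prod_{j\in I_l}(1-e_j)\Bigr),
\]
so that $0\leq H\leq G\leq m$. One may think of $g_l$ as a cheap but
over-sensitive test for mass at the levels in $I_l$. The count $H$ retains the
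positive tests that are confirmed at a single level.

\begin{lemma}
\label{lem:detect}
For every $x\in\RR^N$, we have $\EE H(x)\leq4\|x\|$, $\EE G(x)\leq2^{b+2}\|x\|$
and,
\[
  1\wedge\|x\|\leq12\,\PP\bigl(H(x)\geq1\bigr)
  +\sum_{i=1}^N\bigl(|x_i|\wedge N^{-1}\bigr).
\]
\end{lemma}
\begin{proof}
A union bound for the coordinates with $|x_i|>\tau$ and Chebyshev's inequality
for the others give,
\[
  \PP(|S_I|\geq\tau)\leq\PP(J_1\in I)\sum_i\bigl(1\wedge x_i^2/\tau^2\bigr).
\]
Summing two geometric series shows that
$\sum_{j\geq1}2^{-j}(1\wedge4^jy^2)\leq4|y|$ for all real $y$. Hence
$\EE H\leq\sum_j\EE e_j\leq4\|x\|$. The bound on $\EE G$ follows in the same way,
because $\PP(J_1\in I_l)\leq2^b2^{-lb}$.

Call $i$ \emph{visible} if $J_i\leq mb$ and $|x_i|\geq2^{-J_i}$. If
$|x_i|\geq1/N$, the least $j\geq1$ with $2^{-j}\leq|x_i|$ is at most $mb$, so
$i$ is visible with probability at least $2^{-j}\geq\frac12(1\wedge|x_i|)$. Let
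$a$ be the sum of $1\wedge|x_i|$ over the $i$ with $|x_i|\geq1/N$. Then some
coordinate is visible with probability at least
$1-e^{-a/2}\geq\frac13(1\wedge a)$.

Condition on labels for which this happens. Let $i$ be the first visible
coordinate, with $j=J_i\in I_l$, and condition also on $\ep_i$. The variables
$S_{\{j\}}-\ep_ix_i$ and $S_{I_l\setminus\{j\}}$ are independent and symmetric.
With probability at least $1/4$ neither has the sign opposite to $\ep_ix_i$, and
then,
\[
  |S_{I_l}|\geq|S_{\{j\}}|\geq|x_i|\geq2^{-j}\geq2^{-lb},
\]
so $H\geq1$. Thus $1\wedge a\leq12\,\PP(H\geq1)$. Finally,
$1\wedge\|x\|\leq(1\wedge a)+\sum_i(|x_i|\wedge N^{-1})$.
\end{proof}

From here on, let $k\geq3$ and put,
\[
  r=\lfloor(k-1)/2\rfloor\geq k/4,\qquad\kappa=1\vee(m/r^2).
\]

\begin{lemma}
\label{lem:degree}
If $X\sim_kY$, every polynomial of degree at most $r$ in the indicators
$e_j,g_l$ has the same expectation at $x=X$ and at $x=Y$. Moreover,
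\begin{equation}
  \label{eq:reduce}
  \EE(1\wedge\|Y\|)\leq12\,\PP\bigl(H(Y)\geq1\bigr)+\EE(1\wedge\|X\|).
\end{equation}
\end{lemma}
\begin{proof}
Fix the labels and signs. A monomial involves at most $r$ sets of levels, each a
singleton or a group. Remove from each of these groups the singletons that
occur. This leaves at most $r$ disjoint sets of levels. Split the coordinates
labelled by each set according to sign, and collect all other coordinates in one
cell. The monomial is a function of the resulting coarsening, which has at most
$2r+1\leq k$ cells. This proves the first assertion. For \eqref{eq:reduce}, apply
lemma~\ref{lem:detect}, and use that $Y_i$ has the law of $X_i$ and that
$\sum_i(|X_i|\wedge N^{-1})\leq1\wedge\|X\|$.
\end{proof}

\subsection{Polynomial majorants}

It remains to majorize $1\{H\geq1\}$ by polynomials of degree at most $r$. We
use a standard polynomial of Fej\'er type.

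\begin{lemma}
\label{lem:poly}
For every $d\geq1$ there is a polynomial $\phi_d$ of degree $d$ such that,
\[
  \tfrac18(1\wedge d^2y)\leq\phi_d(y)\leq1\wedge d^2y,\qquad(0\leq y\leq1).
\]
\end{lemma}
\begin{proof}
Write $y=\sin^2\theta$ with $0\leq\theta\leq\pi/2$, and put
$\phi_d(y)=d^{-1}\sum_{j=1}^d\sin^2j\theta$. This is a polynomial of degree $d$
in $\cos2\theta=1-2y$. The upper bound follows from
$|\sin j\theta|\leq j\sin\theta$. If $d\theta\leq\pi/2$, then
$\sin j\theta\geq2j\theta/\pi$ gives
$\phi_d(y)\geq4d^2\theta^2/(3\pi^2)\geq d^2y/8$. Otherwise
$\sum_{j=1}^d\cos2j\theta\leq1/(2\sin\theta)\leq\pi/(4\theta)\leq d/2$, so
$\phi_d(y)\geq1/4$.
\end{proof}

The first bound below uses only the cheap tests. The second uses the
confirmations as well, at the cost of only a constant factor in the degree.

\begin{proposition}
\label{prop:upper}
Let $X\sim_kY$ in $\RR^N$, with $k\geq3$ and $2^{mb}\geq N$. Then,
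\begin{equation}
  \label{eq:first}
  \EE(1\wedge\|Y\|)\leq C\,\EE\bigl(\kappa\wedge2^b\|X\|\bigr).
\end{equation}
If $r\geq2b$, then also,
\begin{equation}
  \label{eq:second}
  \EE(1\wedge\|Y\|)\leq C\Bigl(\kappa+\frac{b^22^b}m\Bigr)\EE(1\wedge\|X\|).
\end{equation}
\end{proposition}
\begin{proof}
Since $G$ is an integer and $G\geq H$, lemma~\ref{lem:poly} gives,
\[
  1\{H\geq1\}\leq8\kappa\,\phi_r(G/m)\leq8(\kappa\wedge G).
\]
(For the second inequality, use $\phi_r(y)\leq1\wedge r^2y$ if $r^2\leq m$, and
$\phi_r(G/m)\leq1\{G\geq1\}$ otherwise.) The middle term has degree at most $r$.
By lemma~\ref{lem:degree}, Jensen's inequality given $X$, and
lemma~\ref{lem:detect},
\[
  \PP\bigl(H(Y)\geq1\bigr)\leq8\,\EE\bigl(\kappa\wedge G(X)\bigr)
  \leq8\,\EE\bigl(\kappa\wedge2^{b+2}\|X\|\bigr).
\]
Together with \eqref{eq:reduce} this proves \eqref{eq:first}.

Now let $r\geq2b$ and $d=\lfloor r/(2b)\rfloor$, so that $r/4\leq db\leq r/2$.
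Because $\phi_b(0)=0$, the expression,
\[
  u=H\cdot\frac{\phi_b(G/m)}{G},
\]
is a polynomial in the indicators, of degree at most $(b+1)+(b-1)=2b$. It
vanishes when $H=0$, and it lies in $[0,1]$ because $H\leq G$. If $H\geq1$ and
$G\leq m/b^2$, then $u\geq b^2/(8m)$, and so,
\[
  \phi_d(u)\geq\frac18\Bigl(1\wedge\frac{r^2}{128m}\Bigr)
  \geq\frac1{2^{10}\kappa}.
\]
If $G>m/b^2$, then $\phi_b(G/m)\geq1/8$. In all cases, therefore,
\[
  1\{H\geq1\}\leq2^{10}\kappa\,\phi_d(u)+8\,\phi_b(G/m)
  \leq2^{10}\kappa\,(1\wedge H)+8\Bigl(1\wedge\frac{b^2G}m\Bigr).
\]
The middle expression has degree at most $2bd\leq r$. The same argument as
before gives,
\[
  \PP\bigl(H(Y)\geq1\bigr)\leq2^{10}\kappa\,\EE\bigl(1\wedge4\|X\|\bigr)
  +8\,\EE\Bigl(1\wedge\frac{b^22^{b+2}}m\|X\|\Bigr),
\]
and \eqref{eq:second} follows from \eqref{eq:reduce}, since $\kappa\geq1$.
\end{proof}

\subsection{The sharp number of cells}

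\begin{theorem}
\label{thm:sharp}
There is an absolute constant $C$ such that, for all $N\geq16$ and $k\geq3$,
\[
  \frac1C\Bigl(1+\frac{\log N}{k^2\log\log N}\Bigr)\leq R(N,k)
  \leq C\Bigl(1+\frac{\log N}{k^2\log\log N}\Bigr).
\]
\end{theorem}
\begin{proof}
For the upper bound, put $n=\lceil\log_2N\rceil$,
$b=\lceil\frac12\log_2n\rceil$ and $m=\lceil n/b\rceil$. Then $2^{mb}\geq N$ and
$m\leq C\log N/\log\log N$, so it is enough to show that $R(N,k)\leq C\kappa$.
Since $2^b\leq2\sqrt n$, we have $b^22^b\leq Cm$. If $r\geq2b$, the claim follows
from \eqref{eq:second}. If $r<2b$, then $2^b\leq Cm/b^2\leq C\kappa$, and the
claim follows from \eqref{eq:first}.

For the lower bound, let $m_0$ be the largest integer with $2m_0^{4m_0}\leq N$,
so that $m_0\asymp\log N/\log\log N$, and put $L=\lfloor m_0/k^2\rfloor$. If $L$
is below a suitable absolute constant, the trivial bound $R(N,k)\geq1$ suffices.
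Otherwise apply proposition~\ref{prop:pair} with $m=Lk^2$ and $T=m^2$, and pad
the vectors with zeros to dimension $N$. Then,
\[
  \EE(1\wedge\|X\|)\leq\EE U+\PP(V\neq0)\leq C/L,\qquad
  \EE(1\wedge\|Y\|)\geq c_0/2,
\]
so $R(N,k)\geq L/C$.
\end{proof}

\begin{corollary}
\label{cor:threshold}
Let $N_n\geq16$ and $k_n\geq3$, and put
$\rho_n=\log N_n/(k_n^2\log\log N_n)$.
\begin{itemize}
\item[(i.)] If $(\rho_n)$ is bounded and $X_n\sim_{k_n}Y_n$ in $\RR^{N_n}$, then
  $(\|X_n\|)$ is bounded in probability, if and only if $(\|Y_n\|)$ is.
\item[(ii.)] If $\rho_n\to\infty$, there are $X_n\sim_{k_n}Y_n$ in $\RR^{N_n}$
  with $\|X_n\|\to0$ and $\|Y_n\|\to\infty$ in probability.
\end{itemize}
\end{corollary}
\begin{proof}
For (i.), apply theorem~\ref{thm:sharp} to $X_n/M$ and $Y_n/M$ and let
$M\to\infty$. For (ii.), take for large $n$ the vectors from the proof of the
lower bound, where now $m\geq L\to\infty$, and multiply them by $\sqrt m$. We
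have $\sqrt m\,\EE U\leq C/\sqrt m$ and $\PP(V\neq0)\leq4/L$, while
$\sqrt m\|Y\|\geq c_0\sqrt m$ with probability tending to one.
\end{proof}

The corollary concerns each histogram and its own coarsenings. Within one
infinite coherent system, $k$-equivalence for unboundedly many $k$ is simply
equality of all histogram laws.

\subsection{Growth of the norms in systems without limit}

For an infinite system and fixed $k$, the remaining question is how badly
\eqref{eq:P1} can fail. The preceding estimates answer this too.

\begin{theorem}
\label{thm:growth}
\mbox{}
\begin{itemize}
\item[(i.)] If a coherent system $\Psi$ is $3$-equivalent to a random signed
  measure, then for every $\delta>0$, $|\al|^{-\delta}\|\Psi_\al\|\to0$ in
  probability along every sequence of partitions with $|\al|\to\infty$.
\item[(ii.)] For every sequence $\delta_n\to0$ there is a coherent system $\Psi$
  on $[0,1]$ that is, for every $k$, $k$-equivalent to a random signed measure,
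  and satisfies $\limsup_n|\al_n|^{-\delta_n}\|\Psi_{\al_n}\|=\infty$ almost
  surely along the dyadic partitions.
\end{itemize}
\end{theorem}
\begin{proof}
For (i.), let $\Phi\sim_3\Psi$ be the measure and fix an integer $m>1/\delta$.
With $N=|\al|\geq2$ and $b=\lceil m^{-1}\log_2N\rceil$, inequality
\eqref{eq:first} gives,
\[
  \EE\bigl(1\wedge N^{-\delta}\|\Psi_\al\|\bigr)
  \leq C\,\EE\bigl(m\wedge2N^{1/m-\delta}\|\Phi\|\bigr),
\]
which tends to zero by bounded convergence.

For (ii.) and $s\geq2$, put $m_s=2^ss^2$ and $n_s=s+1+4m_sp_s$, where the
integer $p_s$ is so large that $2^{p_s}\geq2^sm_s$ and
$n_s\delta_{n_s}\leq p_s/2$. This is possible because $\delta_n\to0$. Apply
proposition~\ref{prop:pair} with $k=s$, $L=2^s$ and $T=4^{p_s}$, and let
$X_s,Y_s$ be the resulting vectors multiplied by $2^{p_s}$. Since
$2^{p_s}\EE U\leq C2^{-s}$, we find as in theorem~\ref{thm:nolimit} that almost
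surely $\sum_s\|X_s\|<\infty$, and $\|Y_s\|\geq c_02^{p_s}$ for all large $s$.

The dimension $N_s$ is at most $2^{n_s-s}$, so we can put the points $z_{s,i}$
in different cells of $\al_{n_s}$ inside $[2^{-s},2^{1-s})$. By
lemma~\ref{lem:glue}, $\Psi=\Xi^{[2,\infty)}$ is $k$-equivalent to the random
signed measure $\Xi^{[2,k)}$. Almost surely, for all large $s$,
\[
  |\al_{n_s}|^{-\delta_{n_s}}\|\Psi_{\al_{n_s}}\|
  \geq2^{-p_s/2}\|Y_s\|\geq c_02^{p_s/2},
\]
and the right-hand side tends to infinity.
\end{proof}

\end{document}
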